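# Divergence of the moment method for a system with persistent memory controlled by boundary traction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a viscoelastic body which is exactly controllable by square integrable boundary tractions. We impose the target on the first $N$ modes, take the traction of least norm, and study the state it produces. Assume that the boundary is smooth, with no contact of infinite order with a line. Assume also that some ray glides along the controlled boundary, leaves it, and then reflects only transversally for the duration of the control. Then the worst amplification of the energy norm is $\mu_N^{1/3+o(1)}$, where $\mu_N$ is the $N$-th frequency. The reached states converge in $H^{2/3}\times H^{-1/3}$, and for a generic target of finite energy they are unbounded in every smaller space of this scale. The partial sum projections of the moment sequence have norm of exact order $\mu_N^{1/3}$, so this Riesz–Fischer sequence is not a basis of its span in the order of the frequencies. The required ray exists in a generic plane body whose controlled boundary has an inflection. In a spherical shell controlled from outside, the amplification and the projections stay bounded.

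## 1. Introduction

We study the viscoelastic equation
$$w''=\Delta w+bw+\int_0^tK(t-s)w(s)\,ds \tag{1.1}$$
in a bounded region $\Omega\subset\mathbb R^d$, $d\ge2$, with the conditions
$$w(0)=w'(0)=0,\qquad \gamma_0w=0\ \text{ on }\Gamma_0,\qquad \gamma_1w=f\ \text{ on }\Gamma_1 .\tag{1.2}$$
Here $\gamma_0$ is the trace, $\gamma_1$ is the normal derivative, and the traction $f$ belongs to $U=L^2(0,T;L^2(\Gamma_1))$. The choice $b=0$, $K=0$ gives the associated wave equation. States are measured in
$$X^\alpha=H^\alpha_{\Gamma_0}(\Omega)\times H^{\alpha-1}(\Omega),\qquad 2/3\le\alpha\le1,$$
where the subscript means vanishing on $\Gamma_0$. The energy space is $X^1$.

Our standing assumptions are the following.

1. $\partial\Omega$ is $C^\infty$ and has no contact of infinite order with a straight line. It is the disjoint union of $\Gamma_0$ and $\Gamma_1$, which are nonempty unions of components.
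2. $b$ is a real number and $K$ is real and continuous.
3. The system is controllable at time $T$: every $z\in X^1$ equals $(w(T),w'(T))$ for some $f\in U$.

For the wave equation, sufficient conditions for assumption 3 are in [3, 8]. Pandolfi [12] transfers controllability to (1.1) when the body is also controllable by deformation. He points out the difficulty which is specific to traction: the moment sequence is a Riesz–Fischer sequence, but not a Riesz sequence. We determine how far from a Riesz sequence it can be, and what this does to the construction of controls.

We use the following regularity result.

**Theorem 1** (Tataru [13]). *For the wave equation with zero initial data, $f\mapsto w$ is continuous from $U$ to $H^{2/3}((0,T)\times\Omega)$.*

Let $\varphi_n$ be real orthonormal eigenfunctions of $-\Delta$ with the homogeneous boundary conditions of (1.2), and let $0<\mu_1^2\le\mu_2^2\le\cdots$ be the eigenvalues. Given a target $z\in X^1$, let $f_N$ be the traction of least norm whose final state has the same components as $z$ along $\varphi_1,\dots,\varphi_N$. This solves the truncated moment problem, and $f_N$ converges in $U$ to the exact control of least norm.

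Let $z^N$ be the final state actually produced by $f_N$, and put
$$\sigma_N(\alpha)=\sup\{\|z^N\|_{X^\alpha}:\ \|z\|_{X^1}\le1\}.$$
When the deformation is controlled, the final state depends continuously on the control in the space of the targets, so the analogous states converge to $z$ there. For traction, the answer depends on the rays.

**Definition 2.** A generalized ray $x(t)$ of unit speed is *detaching for the time $T$* if:

- for small $t<0$ it glides along $\Gamma_1$, through points where $\Omega$ has positive normal curvature in the direction of the ray (the sign for a ball);
- for $0<t\le T$ it meets $\partial\Omega$ finitely many times, always transversally.

Our main result is the following.

**Theorem 3.** *Let assumptions 1–3 hold. Then $\sigma_N(1)\le C\mu_N^{1/3}$, and $z^N\to z$ in $X^{2/3}$ for every $z\in X^1$.*

*If there is a detaching ray for the time $T$, then for every $\epsilon>0$ there is $c>0$ such that*
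$$\sigma_N(\alpha)\ge c\,\mu_N^{\alpha-2/3-\epsilon}\qquad\text{for all }N\text{ and all }\alpha\in[2/3,1].$$
*In this case, for a residual set of targets $z\in X^1$, the sequence $\{z^N\}$ is unbounded in every $X^\alpha$ with $\alpha>2/3$.*

The second result concerns the moment sequence $\{e_n\}\subset U$, $n=\pm1,\pm2,\dots$, defined in Section 3. For the wave equation it is $e_n=e^{-i\mu_nt}\gamma_0\varphi_{|n|}$, with $\mu_{-n}=-\mu_n$. Let $B_N$ be the least constant such that all finite sums satisfy
$$\Big\|\sum_{|n|\le N}a_ne_n\Big\|_U\le B_N\Big\|\sum_na_ne_n\Big\|_U .$$

**Theorem 4.** *Let assumptions 1–3 hold and let there be a detaching ray for the time $T$. Then*
$$c\,\mu_N^{1/3}\le B_N\le C\mu_N^{1/3}.$$
*In particular, $\{e_n\}$, ordered by $|n|$, is not a Schauder basis of its closed span, and no rescaling of its terms makes it a Riesz sequence. For a residual set of $a$ in the domain of the adjoint moment operator, with its graph norm, the partial sums of $\sum a_ne_n$ are unbounded in $U$.*

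The condition on the rays is often satisfied, and it cannot simply be omitted.

**Theorem 5.**

1. *Consider the smooth plane bodies whose curvature takes both signs on some component of $\Gamma_1$. For each $T$, a $C^\infty$-open and dense set of them satisfies assumption 1 and has a detaching ray for the time $T$.*
2. *For every $d\ge2$ and $T>2$ there is a body in the unit ball which has a detaching ray for the time $T$ and satisfies assumptions 1–3 with $b=0$, $K=0$.*
3. *Let $\Omega=\{r_0<|x|<1\}$, let $\Gamma_1$ be the outer sphere, and choose the $\varphi_n$ by separation of variables. Under assumptions 2–3, both $\sigma_N(1)$ and $B_N$ are bounded.*

**Remark 6.** We compare these statements with earlier work.

- That some square integrable tractions produce infinite energy is classical [9, 13]. This also happens in the shell, so it does not imply Theorem 3 or Theorem 4.
- The excitation of neglected modes is known as spillover [2]. Spectral truncation of interior controls is studied in [10]. The divergence surveyed in [15] is caused by numerical dispersion, whereas here the modes and frequencies are exact. We know of no earlier lower bound for the spillover of least-norm tractions.
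- Graham and Russell [4] solved the moment problem for traction in a ball. Statement 3 of Theorem 5 is a complement in that spirit.
- In [12], the adjoint moment operator is represented on its whole domain by the series $\sum a_ne_n$, convergent in $U$. By Theorem 4, this representation fails when there is a detaching ray. This does not contradict the controllability theorem of [12], which our proofs do not use.
- We do not decide whether $\epsilon$ can be removed from Theorem 3, nor what happens for a general convex $\Gamma_1$.

Section 2 constructs a wave packet which follows the detaching ray. Section 3 treats the memory and proves the upper bounds. The lower bounds are in Section 4, and Theorem 5 is proved in Section 5.

### 1.1. Notations and operators

Put $\mathbb Z'=\mathbb Z\setminus\{0\}$, $\varphi_{-n}=\varphi_n$ and $k_n=\gamma_0\varphi_n|_{\Gamma_1}$. We identify a state $(\xi,\eta)$ with the sequence
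$$z_n=\langle\eta,\varphi_n\rangle+i\mu_n\langle\xi,\varphi_n\rangle,\qquad n\in\mathbb Z'.$$
Let $l^2_s$ have the norm $\|z\|_s^2=\sum|\mu_n|^{2s}|z_n|^2$, and write $\|z\|=\|z\|_0$. Then $X^\alpha=l^2_{\alpha-1}$, with equivalent norms.

The trace theorem in $H^{3/5}(\Omega)$ and its dual give
$$\Big\|\sum a_nk_n\Big\|_{L^2(\Gamma_1)}\le C\|a\|_{3/5},\qquad \big\|(\langle G,k_n\rangle)_n\big\|_{-3/5}\le C\|G\|_{L^2(\Gamma_1)}.\tag{1.3}$$

The Fourier transform is $\hat q(\xi)=\int q(s)e^{i\xi s}ds$. We use complex functions. The system is real, so the results for real targets follow by separating real and imaginary parts.

## 2. Preliminaries on the wave equation

For $g\in L^2(\mathbb R\times\Gamma_1)$ with bounded support, and for a sequence $a$, put
$$(\Lambda g)_n=\int e^{i\mu_nt}\langle g(t),k_n\rangle\,dt,\qquad Ya(t)=\sum a_nk_ne^{-i\mu_nt}.$$
We extend elements of $U$ by zero. The adjoint of $\Lambda|_U$ is then $\Lambda^*a=Ya|_{(0,T)}$. Convolution in time acts diagonally:
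$$\Lambda(q*g)=\big(\hat q(\mu_n)(\Lambda g)_n\big)_n,\qquad Y\big(\hat q(\mu_n)a_n\big)_n=q*Ya.\tag{2.1}$$

Let $u$ solve the wave equation with traction $g$, starting from rest. Its state at time $t$ is
$$z_n(t)=e^{i\mu_nt}\big(\Lambda(1_{(-\infty,t)}g)\big)_{-n}.\tag{2.2}$$
Once $g$ has stopped, $|z_n(t)|$ is constant and
$$Y\Lambda g=2\gamma_0u'.\tag{2.3}$$

Apply Theorem 1 and integrate $\|u(t)\|_{H^{2/3}}^2$ over a unit interval after $g$ has stopped. For every bounded interval $I$ and $g$ supported in $I$, this gives the first of the two dual estimates
$$\|\Lambda g\|_{-1/3}\le C\|g\|_{L^2},\qquad \|Ya\|_{L^2(I\times\Gamma_1)}\le C\|a\|_{1/3}.\tag{2.4}$$
By translation, $C$ depends on $I$ only through an upper bound for its length.

We also use the theorem of Melrose and Sjöstrand [11]: *every point of $WF(\gamma_0u)\setminus WF(g)$ lies on a generalized bicharacteristic issued from $WF(g)$ at an earlier time.* Under assumption 1, these curves are determined by their initial point and depend continuously on it. Each has finitely many reflections in a bounded time. See [11] and [5, §24.3].

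### 2.1. A packet which leaves the boundary

Given a detaching ray, fix $T_1\in(0,T)$ so small that the ray glides as in Definition 2 on $(-T_1,0)$ and has only transversal reflections on $(0,T+2T_1]$.

**Lemma 7.** *Let $0<\tau<T_1$. For all large $\lambda$ there is a smooth $g$, supported in $(-\tau,0)\times\Gamma_1$ and of norm $1$ in $L^2$, such that $v=\Lambda g$ satisfies*
$$\sum_n(1+|\mu_n-\lambda|)^{2j}|v_n|^2\le C_j\lambda^{2/3}\qquad(j\ge0),\tag{2.5}$$
$$\sum_{|\mu_n-\lambda|<R}|v_n|^2\ge c\lambda^{2/3},\tag{2.6}$$
$$\|Yv\|_{L^2((\tau,T+T_1)\times\Gamma_1)}\le C\lambda^{1/3}.\tag{2.7}$$
*The positive constants $C_j,R,c,C$ do not depend on $\lambda$.*

Estimate (2.4) alone would give $\lambda^{2/3}$ in (2.7). The gain comes from the detachment.

**Proof.** *The choice of $g$.* Let $t_0=-\tau/2$. By continuity of the rays, the covector of the detaching ray at time $t_0$ has a closed conic neighbourhood $\mathcal C\subset T^*(\mathbb R\times\Gamma_1)\setminus0$ with the following property. Every ray issued from $\mathcal C$ meets the boundary uniformly transversally during $[\tau/2,T+2T_1]$.

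Near $x(t_0)$ take semigeodesic coordinates $y$ on $\Gamma_1$, in which the ray is the $y_1$ axis. Let $\rho$ be the distance from the boundary. The principal symbol of $-\Delta$ is $\xi_\rho^2+\sum m^{ij}\xi_i\xi_j$, with
$$m^{11}=1+2\kappa(y)\rho+O(\rho^2),\qquad m^{1j}=O(\rho)\quad(j>1),\qquad\kappa>0 .$$

We use the classical whispering gallery ansatz [1]. Let $-\omega_0$ be the first zero of $\mathrm{Ai}'$, and choose a real $\theta(y)$ with $\partial_1\theta=\frac12\omega_0(2\kappa)^{2/3}$. Put
$$\psi=\lambda^{1/3}\chi(y,\rho)\,e^{i(\lambda y_1-\lambda^{1/3}\theta)}\,\mathrm{Ai}\big(\lambda^{2/3}(2\kappa)^{1/3}\rho-\omega_0\big).$$
The cutoff $\chi$ has small support, equals $1$ at $x(t_0)$, and is independent of $\rho$ for small $\rho$.

In $(\Delta+\lambda^2)\psi$, the leading normal terms give $\big(2\kappa\rho\lambda^2-\omega_0(2\kappa)^{2/3}\lambda^{4/3}\big)\psi$. The leading tangential terms, together with $\lambda^2\psi$, give the opposite. Every remaining term has $L^2$ norm $O(\lambda)$, since the Airy function and its derivatives decay rapidly in $\lambda^{2/3}\rho$. Hence
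$$\gamma_1\psi=0,\qquad\|\psi\|_{L^2}\le C,\qquad\|(\Delta+\lambda^2)\psi\|_{L^2}\le C\lambda,\qquad\|\gamma_0\psi\|_{L^2}=c_0\lambda^{1/3},$$
with $c_0>0$. Define
$$g=h(t)e^{-i\lambda t}G,\qquad G=\gamma_0\psi/\|\gamma_0\psi\|_{L^2}.$$
Here $h\ge0$ is smooth and supported in $(t_0,t_0+\tau')$, with $\int h^2=1$ and $\int h\ge\sqrt{\tau'}/2$. The small number $\tau'<\tau/2$ is fixed below, independently of $\lambda$.

*Proof of (2.5).* We have $v_n=\hat h(\mu_n-\lambda)\langle G,k_n\rangle$. Apply (2.4) with $h$ replaced by its derivatives, and use $|\mu_n|^{1/3}\le C\lambda^{1/3}(1+|\mu_n-\lambda|)$.

*Proof of (2.6).* Let $u$ be the solution with traction $g$. For $|\mu_n|\le\lambda/2$, integration by parts in (2.2) gives $|z_n(t)|\le C_h\lambda^{-1}|\langle G,k_n\rangle|$. Using (1.3) for these modes and (2.4) for the others, we get
$$\|u(t)\|_{L^2}\le C\lambda^{-2/3}$$
for large $\lambda$, with $C$ independent of $\tau'$.

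Green's formula for $u$ and $e^{-i\lambda t}\psi$ on $(t_0,t_0+\tau')\times\Omega$ now gives
$$\tfrac12c_0\sqrt{\tau'}\,\lambda^{1/3}\le C\big(\|v\|+\lambda\|v\|_{-1}\big)+C\tau'\lambda^{1/3}.$$
Fix $\tau'$ so small that the last term can be absorbed. By (2.5), $\lambda\|v\|_{-1}\le2\|v\|+O(1)$. Thus $\|v\|\ge c\lambda^{1/3}$, and (2.5) gives (2.6) for a large $R$.

*Proof of (2.7).* Take a real $\zeta\in C_c^\infty(\tau/2,T+2T_1)$ equal to $1$ on $[\tau,T+T_1]$, and put $F=\zeta\gamma_0u$. Multiply the equation by $\zeta^2\,\nu\cdot\nabla\bar u$, where $\nu$ extends the normal on $\Gamma_1$ and vanishes near $\Gamma_0$. The resulting Rellich identity gives
$$\|F'\|_{L^2}^2-\|\nabla_{\Gamma}F\|_{L^2}^2\le C\|v\|^2.\tag{2.8}$$

Split $F=F_1+F_2$ orthogonally, where $F_1$ is the spectral part on which $\sqrt{-\Delta_\Gamma}\le(1-c_1)|D_t|$. For small $c_1>0$, the propagation theorem and the choice of $\mathcal C$ show that $F_2\in H^1$ for every $L^2$ traction supported in $[-\tau,0]$ with wave front set in $\mathcal C$.

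These tractions form a Fréchet space, with the $L^2$ norm and the seminorms of microlocal smoothness outside $\mathcal C$. By the closed graph theorem, the map to $F_2\in H^1$ is continuous. If the supports of $\chi$ and $h$ are small, nonstationary phase shows that our family $g$ is bounded in this space.

Therefore $\|F_2\|_{H^1}\le C$, and (2.8) yields $\|F'\|_{L^2}\le C(\|v\|+1)$. By (2.3) and (2.5), this is (2.7). ∎

## 3. The moment operator of the system with persistent memory

Let $s_n$ solve
$$s_n''=-\mu_n^2s_n+bs_n+K*s_n,\qquad s_n(0)=0,\quad s_n'(0)=1,$$
where the convolution is over $(0,t)$. Gronwall's inequality gives $|s_n|\le C/|\mu_n|$ on $[0,T]$. By variation of constants,
$$s_n'-i\mu_ns_n=e^{-i\mu_nt}+r_n(t),\qquad |r_n|\le C/|\mu_n|,\quad|r_n'|\le C.\tag{3.1}$$

The moment sequence is $e_n=(s_n'-i\mu_ns_n)k_n$. Indeed, the traction $f(t)=g(T-t)$ produces the final state
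$$\Lambda_Vg=(\langle g,e_n\rangle_U)_n .$$
From now on we represent controls by $g$. We have $\Lambda_V^*a=\sum a_ne_n$ and $\Lambda_V=\Lambda+\mathcal K$, where $\mathcal K^*a=\sum a_nr_nk_n$. This decomposition and the boundedness of $\mathcal K$ are from [12]. We need slightly more.

**Lemma 8.** *The operators $\mathcal K^*:l^2\to U$ and $\Lambda\mathcal K^*:l^2\to l^2$ are bounded.*

**Proof.** Put $y=\mathcal K^*a$. By (1.3) and (3.1),
$$\|y(t)\|_{L^2(\Gamma_1)}\le C\|a\|_{-2/5},\qquad\|y'(t)\|_{L^2(\Gamma_1)}\le C\|a\|_{3/5}.$$
This proves the first statement.

Let $M\ge\mu_1$. Estimate the components of $\Lambda y$ with $|\mu_n|\le M$ by (2.4). For the others, integrate by parts once, then use (1.3) for the endpoint terms and (2.4) for the integral. This gives
$$\|\Lambda y\|\le C\big(M^{1/3}\sup_t\|y(t)\|+M^{-2/3}\sup_t\|y'(t)\|\big).$$
If $a$ is supported where $M\le|\mu_n|<2M$, the right side is at most $CM^{-1/15}\|a\|$. Sum over $M=2^j\mu_1$. ∎

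In particular, $\Lambda_V:U\to l^2_{-1/3}$ is continuous. By assumption 3 and the closed graph theorem, the least-norm solution $g(z)$ of $\Lambda_Vg=z$ satisfies $\|g(z)\|_U\le C\|z\|$. By duality,
$$\|a\|\le C\|\Lambda_V^*a\|_U\qquad(a\in l^2_{1/3}).\tag{3.2}$$

Let $P_N$ be the restriction of a sequence to $|n|\le N$. Let $\Pi_N$ be the orthogonal projection of $U$ on $V_N=\operatorname{span}\{e_n:|n|\le N\}$. For any $g$ with $P_N\Lambda_Vg=P_Nz$, the least-norm solution of the truncated problem is $\Pi_Ng$. Hence
$$z^N=\Lambda_V\Pi_Ng.\tag{3.3}$$
Since $g(z)$ lies in the closed span of the $e_n$, we have $\Pi_Ng(z)\to g(z)$. So $z^N\to z$ in $X^{2/3}$.

**The upper bounds in Theorems 3 and 4.** Put $\mu=\mu_N$. By (2.4), Lemma 8 and (3.2),
$$\|\Lambda_V^*P_Na\|_U\le C\mu^{1/3}\|a\|\le C\mu^{1/3}\|\Lambda_V^*a\|_U .$$
This is the bound for $B_N$.

Next write $\Pi_Ng(z)=\Lambda_V^*a$ with $a=P_Na$. Lemma 8 and (3.2) give
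$$\|a\|+\|\Lambda^*a\|_U+\|z^N-\Lambda\Lambda^*a\|\le C\|z\|.\tag{3.4}$$
By (2.4), the components of $\Lambda\Lambda^*a$ with $|\mu_n|\le2\mu$ have norm at most $C\mu^{1/3}\|z\|$. For the others, expand $(\mu_n-\mu_m)^{-1}$ in a geometric series:
$$(\Lambda\Lambda^*a)_n=-i\sum_{j\ge0}\mu_n^{-j-1}\Big[e^{i\mu_nt}\Big\langle\sum_m\mu_m^ja_me^{-i\mu_mt}k_m,\,k_n\Big\rangle\Big]_{t=0}^{t=T}.$$
By (1.3), the $j$-th term has norm at most $C2^{-j}\mu^{1/5}\|a\|$. Thus $\sigma_N(1)\le C\mu^{1/3}$. ∎

## 4. The proof that the truncations diverge

We superpose time translates of the packet of Lemma 7. The weight has no frequencies above $\mu_N$, but its restriction to positive times oscillates slightly faster than $\mu_N$. This forces the weight to be large at negative times. The corresponding packets leave the boundary before time $0$, so by (2.7) they contribute little in $U$.

The weight is supplied by the next lemma, which we prove at the end of the section.

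**Lemma 9.** *Let $0<\delta<1/12$ and $\tau=T_1e^{-16/\sqrt\delta}$. For all large $\mu$ there are $\lambda\in[\mu,2\mu]$ and $q=q_1+q_2+q_3\in L^1(\mathbb R)$ such that:*

1. *$\hat q=0$ on $[\mu,+\infty)$;*
2. *$q_1$ is supported in $[\tau,T_1]$, $q_2$ is supported in $[-T_1,-\tau]$, and*
$$\|q_1\|_{L^1}\le1,\qquad\|q_2\|_{L^1}\le\mu^{1/3-\delta},\qquad\|q_3\|_{L^1}\le\mu^{-1};$$
3. *$|\hat q_1|\le2\mu^{4\delta-1/3}$ on $(-\infty,\mu]$;*
4. *as $\mu\to\infty$, $|\hat q_1(\lambda+\xi)|$ tends to a positive constant, locally uniformly in $\xi$.*

**Proof of the lower bound in Theorem 3.** Apply Lemma 9 with $\mu=\mu_N$. Take $g$ and $v$ from Lemma 7 for the resulting $\tau$ and $\lambda$. Put
$$\tilde g=q_1*g,\qquad v^j=(\hat q_j(\mu_n)v_n)_n\quad(j=1,2,3).$$
Then $\tilde g$ is supported in $(0,T)$, $\|\tilde g\|_U\le1$ and $\Lambda\tilde g=v^1$. By (2.5), (2.6) and property 4,
$$\|v^1\|\ge c\mu^{1/3},\qquad\|v^1\|_s\le C\mu^{1/3+s}\quad(0\le s\le1/3).\tag{4.1}$$
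We choose the target $z=P_N\Lambda_V\tilde g$. By property 3 and Lemma 8,
$$\|z\|\le\|P_Nv^1\|+C\le C\mu^{4\delta}.\tag{4.2}$$

We claim that
$$\operatorname{dist}_U(\Lambda_V^*v^1,V_N)\le C\mu^{2/3-\delta}.\tag{4.3}$$
Let $a=v^1+v^2+v^3$. By property 1, $a_n=0$ for $n>N$. For $n<-N$ we have $|\mu_n-\lambda|\ge|\mu_n|\ge\mu$, so (2.5) gives $\|a-P_Na\|_{1/3}\le C$. Also $\|v^3\|_{1/3}\le C$ by property 2.

For $t\in(0,T)$ and $s\in[-T_1,-\tau]$ we have $t-s\in(\tau,T+T_1)$. Hence (2.1), (2.7) and Lemma 8 give
$$\|\Lambda_V^*v^2\|_U\le\|q_2*Yv\|_U+C\|v^2\|\le C\mu^{2/3-\delta}.$$
Now
$$\Lambda_V^*v^1-\Lambda_V^*P_Na=\Lambda_V^*(a-P_Na-v^3)-\Lambda_V^*v^2,$$
and $\Lambda_V^*P_Na\in V_N$. Together with (2.4), this proves (4.3).

By (3.3), $z^N=\Lambda_V\Pi_N\tilde g$. Therefore
$$\begin{aligned}\langle z^N,v^1\rangle&=\langle\tilde g,\Pi_N\Lambda_V^*v^1\rangle_U\\&=\langle\Lambda_V\tilde g,v^1\rangle+O(\mu^{2/3-\delta})\\&=\|v^1\|^2+O(\mu^{1/3})+O(\mu^{2/3-\delta}).\end{aligned}$$
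For large $N$ the modulus is at least $c\mu^{2/3}$. By (4.1) with $s=1-\alpha$,
$$\|z^N\|_{\alpha-1}\ge c\mu^{\alpha-2/3}.$$
With (4.2), this gives $\sigma_N(\alpha)\ge c\mu_N^{\alpha-2/3-4\delta}$. Take $4\delta\le\epsilon$, and decrease $c$ to cover the finitely many remaining $N$.

For $\alpha>2/3$, the norms of the bounded operators $z\mapsto z^N$ from $X^1$ to $X^\alpha$ tend to infinity. The Banach–Steinhaus theorem, applied along a sequence $\alpha\downarrow2/3$, gives the residual set of targets. ∎

**Remark 10.** The lower bound holds for every $N$, so no prescribed subsequence of truncations avoids the divergence.

Switching the control on and off gradually does not avoid it either. Suppose we minimize $\int_0^T\|g(t)\|^2\varrho(t)^{-1}dt$, with $\varrho$ continuous on $[0,T]$ and positive inside. The same proof applies to $\varrho V_N$ and $\varrho\Lambda_V^*v^1$, because $\tilde g$ is supported in a fixed compact subset of $(0,T)$.

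**Proof of the lower bound in Theorem 4.** Use Lemma 7 with $\tau=T_1/2$ and $\lambda=\mu_N-R$. Put $a_n=e^{-i\mu_n\tau}v_n$. Since $Ya(t)=Yv(t+\tau)$, we have
$$\|a\|+\|\Lambda_V^*a\|_U\le C\lambda^{1/3}.\tag{4.4}$$

Consider the measures
$$m_N=\lambda^{-2/3}\sum_{|n|\le N}|v_n|^2\,\delta_{\mu_n-\lambda}.$$
They are supported in $(-\infty,R]$. By (2.5) and (2.6), they are tight and their masses are bounded above and away from zero. For $s\in[\tau,T_1]$, the function $g(\cdot-s)$ is a unit vector of $U$, and
$$|\langle g(\cdot-s),\Lambda_V^*P_Na\rangle_U|=\lambda^{2/3}|\hat m_N(s+\tau)|+O(\lambda^{1/3}).$$

We claim that the maximum of $|\hat m_N|$ on $[2\tau,T_1+\tau]$ stays away from zero. Otherwise a subsequence converges to a nonzero measure on $(-\infty,R]$ whose Fourier transform vanishes on an interval. That transform is holomorphic in the lower half plane and continuous up to the real axis, so it vanishes identically. This is a contradiction.

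Hence $\|\Lambda_V^*P_Na\|_U\ge c\lambda^{2/3}$. Compare with (4.4) and approximate $a$ in $l^2_{1/3}$ by finite sequences. This gives $B_N\ge c\mu_N^{1/3}$.

The numbers $B_N$ are unchanged by rescaling the $e_n$, and they are bounded for a Riesz sequence. The last statement follows from (4.4) and the Banach–Steinhaus theorem. ∎

**Proof of Lemma 9.** We use the powers $s^{-i\beta}$ which diagonalize the Hilbert transform on a half line (compare [7]), with a Gaussian cutoff in $\log s$. The guiding analogy is the theory of the Hilbert transform in weighted spaces [6].

Put $L=8/\sqrt\delta$ and $s_0=T_1e^{-L}$, so that $\tau=s_0e^{-L}$. Define $\beta$ and $\lambda$ by
$$e^{\beta(\pi+\delta\pi^2)}=\mu^{1/3-\delta},\qquad\lambda=\mu+\beta/s_0 .$$
Then $\frac1{16}\log\mu\le\beta\le\log\mu$. For $|\arg s|\le\pi$ let
$$p(s)=A\exp\big(-i\beta\log(s/s_0)-\delta\beta\log^2(s/s_0)\big),$$
where $A>0$ is chosen so that $\int_0^\infty|p|=1$. For $r>0$,
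$$|p(re^{i\vartheta})|=e^{\beta(\vartheta+\delta\vartheta^2)}|p(r)|.\tag{4.5}$$
Moreover, $p$ decays faster than every power at $0$ and at infinity, uniformly in $\vartheta$.

On the real axis put $q(s)=e^{-i\mu s}p(s+i0)$. Let $q_1$ and $q_2$ be its restrictions to $[\tau,T_1]$ and $[-T_1,-\tau]$, and let $q_3$ be the rest. Closing the contour in the upper half plane gives property 1.

Under the probability measure $|p(s)|\,ds$ on $(0,\infty)$, the variable $x=\log(s/s_0)$ is Gaussian. Its mean and variance both equal $1/(2\delta\beta)$. For large $\mu$, the probability that $|x|>L$ is at most $e^{-\delta\beta L^2/2}\le\mu^{-2}$. With (4.5) at $\vartheta=\pi$, this gives property 2.

Let $q_+=1_{(0,\infty)}q$, so that $|\hat q_1-\hat q_+|\le1/\mu$. For $\xi\le\mu$ we have $|e^{i(\xi-\mu)s}|\le1$ in the lower half plane. Rotating the half line to $\arg s=-\pi$ gives
$$|\hat q_+(\xi)|\le e^{-\beta(\pi-\delta\pi^2)}\le\mu^{-(1/3-\delta)(1-2\pi\delta)}\le\mu^{4\delta-1/3}.$$
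This proves property 3.

Finally,
$$\hat q_+(\lambda+\xi)=\mathbb E\big[e^{i\beta(e^x-x)}e^{i\xi s_0e^x}\big].$$
As $\beta\to\infty$, $x\to0$ in probability, and $\beta(e^x-1-x)$ converges in law to $Z^2/(4\delta)$ with $Z$ standard Gaussian. So the modulus tends to $(1+1/(4\delta^2))^{-1/4}$, locally uniformly in $\xi$. This is property 4. ∎

## 5. The proof of the geometric statements

**Statement 1 of Theorem 5.** The argument is a perturbation of reflecting rays of the kind used in [14].

The bodies whose curvature has only simple zeros form an open dense set, and they satisfy assumption 1. We work near one of them and fix an inflection point $x_0\in\Gamma_1$, which varies continuously with the body. The ray which glides along the convex side leaves the boundary at $x_0$, at time $0$, along the tangent.

Let $T^*$ be the supremum of the $t\le T+1$ such that this ray has only transversal reflections on $(0,t]$. The function $T^*$ is lower semicontinuous. So the condition $T^*>T$ is open and, by Baire's theorem, the points of continuity of $T^*$ are dense. It suffices to show that $T^*$ is discontinuous wherever $T^*\le T$.

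In that case the ray reflects transversally at $x_1,\dots,x_k$ and then arrives tangentially at a point $x_*$. This point is either strictly concave or an inflection approached from the concave side.

For nearby bodies, consider a nearby incoming line which is not tangent to the boundary near $x_*$. The ray then reflects at most once on the concave arc, and its reflections on an adjacent convex arc are transversal. It therefore has only transversal reflections up to time $T^*+c$, with $c>0$ fixed. So we need only destroy the tangency by arbitrarily small perturbations.

If $k=0$, translate a small arc around $x_*$ in the normal direction.

If $k\ge1$, rotate a small arc around $x_1$ by an angle $\varepsilon$, keeping $x_1$ fixed. Note that $x_1\ne x_0$. The direction of the last segment changes by $O(\varepsilon)$, and tangent lines with such a direction pass within $O(|\varepsilon|^{3/2})$ of $x_*$. The last segment passes at signed distance $D\varepsilon+O(\varepsilon^2)$ from $x_*$, so it suffices to arrange $D\ne0$.

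Along the unfolded ray, let $\xi$ and $\vartheta$ be the variations of transversal position and of direction. A flight of length $l$ adds $l\vartheta$ to $\xi$. A reflection with incidence angle $\phi$ adds $2\varkappa\xi/\cos\phi$ to $\vartheta$, where $\varkappa$ is the curvature, counted positive at concave points. Each visit to $x_1$ also adds $\pm2$ to $\vartheta$.

Thus $D$ is a polynomial in the curvatures at the reflection points other than $x_0$. Set all these curvatures equal to $\varkappa$. A visit to $x_1$ then contributes a polynomial whose degree is the number of later reflections at points other than $x_0$. The first visit has strictly the largest degree, so $D$ is not the zero polynomial.

We can therefore make $D\ne0$ by increasing these curvatures slightly. We do so by enlarging $\Omega$ while keeping the reflection points and their tangents, which leaves the ray unchanged up to $x_*$. The rotation then destroys the tangency. ∎

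**Statement 2.** Start from the unit ball with a concentric clamped hole of radius $1/4$. Choose $r_1\in(1/4,1)$ with $\pi^{-1}\arccos r_1$ irrational. A ray which starts tangentially at a point $x_0$ of the sphere $|x|=r_1$ has only transversal reflections and never returns to $x_0$.

Take an analytic solid of revolution shaped like a dumbbell. At the last inflection of its profile, the tangent half line directed away from the waist does not meet the solid again. Remove a small copy of this solid, with that half line placed along the first segment of our ray, and include its boundary in $\Gamma_1$. If the copy is small enough, the ray misses it for $0<t\le T$. For small $t<0$ the ray glides along a meridian of the waist, so it is detaching.

By [3], the wave equation is controllable if every ray of length $T$ meets $\Gamma_1$ at a nondiffractive point. A ray which avoids such points reflects at most once, on the clamped sphere, and has length at most $2$. So assumption 3 holds for $T>2$. ∎

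**Statement 3.** Let $\Delta_S$ be the angular Laplacian, with $-\Delta_S\varphi_n=\nu_n\varphi_n$. The operator $-\Delta+\Delta_S$ has eigenvalues $\mu_n^2-\nu_n$ and quadratic form
$$Q(y)=\int_\Omega|\partial_ry|^2+(r^{-2}-1)|\nabla_Sy|^2\,dx .$$
Hence $\mu_n^2>\nu_n$. Let $W$ be the diagonal operator with entries $W_n=\mu_n^2/(\mu_n^2-\nu_n)\ge1$. For a finite sequence $a$ put
$$\phi=\sum a_n\varphi_ne^{-i\mu_nt},\qquad\Phi=\sum\frac{a_n}{\mu_n^2-\nu_n}\varphi_ne^{-i\mu_nt}.$$
Then
$$\Phi_{rr}=-\phi-\frac{d-1}{r}\Phi_r-(r^{-2}-1)\Delta_S\Phi.\tag{5.1}$$

Both $Q(\Phi')$ and $Q((1-\Delta_S)^{1/2}\Phi)$ are at most $C\|W^{1/2}a\|^2$. Fix $r_1\in(r_0,1)$. With (5.1) and Poincaré's inequality we get
$$\|\Phi'\|_{L^2}+\|\Phi_r'\|_{L^2}+\|\Phi_r\|_{H^1}+\|\Phi\|_{H^2(r<r_1)}\le C\|W^{1/2}a\|.\tag{5.2}$$

Let $\chi(r)$ vanish near $r_0$ and equal $1$ for $r\ge r_1$. Put
$$\tilde u=-t\Phi'-\chi\,r\Phi_r .$$
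This function vanishes on $\Gamma_0$, and by (5.1) its traction on $\Gamma_1$ is $\gamma_0\phi=\Lambda^*a$. Since $t\Phi'+r\Phi_r$ solves the wave equation,
$$\tilde u''-\Delta\tilde u=-[\Delta,(1-\chi)r\partial_r]\Phi .$$

Compare $\tilde u$ with the solution which has the same traction and starts from rest. By (5.2), the energy estimate and (2.2),
$$\|\Lambda\Lambda^*a-2TWa\|\le C\|W^{1/2}a\|.\tag{5.3}$$
Pairing with $a$ shows that $\|\Lambda^*a\|_U+\|a\|$ is comparable with $\|W^{1/2}a\|$. By Lemma 8 and (3.2), so is $\|\Lambda_V^*a\|_U$. As $W$ is diagonal, $B_N$ is bounded.

Finally, take $a=P_Na$ as in (3.4). Then $(I-P_N)Wa=0$, so (3.4) and (5.3) give $\|(I-P_N)z^N\|\le C\|z\|$. Since $P_Nz^N=P_Nz$, the sequence $\sigma_N(1)$ is bounded. ∎
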